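\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\degns}{\deg_{\mathrm{NS}}}
\newcommand{\degpc}{\deg_{\mathrm{PC}}}
\newcommand{\Ecnt}{E^{\mathrm{cnt}}_{t,b}}
\newcommand{\Eloc}{E^{\mathrm{loc}}_{t,b}}
\newcommand{\Bool}[1]{B_{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\opX}{\mathsf{X}}
\newcommand{\opY}{\mathsf{Y}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Overlapping Plantings for Syndrome Exclusion\\ in LDPC Codes: Sharper Degree Bounds\\ and an Exponential Size Separation}
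\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The absence of a nonempty set of at most $t$ columns that leaves at most $b$ parity checks unsatisfied can be certified by refuting a polynomial system over $\Q$. For the counting encoding of this problem, Aliasgari, Khodaiemehr and Bagheri proved a planted-knapsack theorem that yields linear Nullstellensatz degree on several families of codes. It requires an arithmetic relation among the planted sets, and no check may meet two of them. We prove a planting theorem that needs no arithmetic relation, lets a check meet many planted sets, and holds for the stronger polynomial calculus. It gives degree $\Omega(n)$ and $2^{\Omega(n)}$ monomials, for all $t$ and $b$, on every matrix with $n$ columns, bounded row and column weights, and no isolated column. On infeasible instances with $t$ and $b$ fixed, the local encoding needs only $O(n^t)$ monomials. For $(w,d)$-regular matrices of girth at least six with $d\ge2$ and $w\le2^d$, the degree bound improves from order $n/(wd)$ to order $n/d$. For projective planes, which were left open, the degree is $\Omega(\sqrt n)$, and at $(t,b)=(1,0)$ it is $O(\sqrt n\log n)$. Finally, for $w\times L$ array codes with circulant size $Z\ge L$ and fixed $w\ge2$, every infeasible instance has Nullstellensatz degree $(1+o(1))Z\log_2L$ as $L\to\infty$. The earlier theorem cannot prove more than $Z+1$ on these codes.
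\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-weight} codewords and small trapping sets of a low-density parity-check (LDPC) code are both small sets of columns with a light syndrome. Let $H\in\F_2^{m\times n}$, and for $S\subseteq[n]$ let $\Phi(S)$ be the Hamming weight of the sum of the columns in $S$. Given integers $1\le t\le n$ and $b\ge0$, the syndrome-exclusion problem asks whether some $S$ satisfies
\begin{equation}
1\le|S|\le t,\qquad \Phi(S)\le b.\label{eq:problem}
\end{equation}
When no such $S$ exists, one can write \eqref{eq:problem} as a system $E$ of polynomial equations and exhibit an identity $1=\sum_{g\in E}a_gg$. This paper concerns the degree and the size of such certificates.

\subsection{The Planted-Knapsack Theorem}
Aliasgari, Khodaiemehr and Bagheri~\cite{akb} compared two encodings of \eqref{eq:problem}. For fixed $t$, $b$ and bounded check degree, an infeasible \emph{local} encoding has a certificate of bounded degree with $O(n^t)$ terms \cite[Th.~7]{akb}. For the \emph{counting} encoding $\Ecnt(H)$, their main result is the following \cite[Th.~14]{akb}. Let $O,P_1,\dots,P_M$ be disjoint sets of columns such that no check meets two of the $P_v$, all $P_v$ have the same size $k\ge1$, and all differences $\Phi(O\cup P_v)-\Phi(O)$ have the same value $\lambda$. If
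\begin{equation}
k\,(\Phi(O)-\beta)=\lambda\,(|O|-c)\label{eq:R4}
\end{equation}
for some integers $1\le c\le t$ and $0\le\beta\le b$, then every certificate has degree at least $M+1$.

Relation \eqref{eq:R4} makes the two counts collapse to one knapsack equation. It is arranged in~\cite{akb} family by family, with the help of codewords, $6$-cycles, induced paths or stars. The disjointness condition limits $M$ to $m/w$ when all columns have weight $w$, and to $1$ on a projective plane. The theorem concerns Nullstellensatz degree only, and no separation in size is proved in~\cite{akb}.

\subsection{Contributions}
Below, $w$ and $d$ bound the column weights and the check degrees. The lower bounds hold for all $(t,b)$ and are of interest when \eqref{eq:problem} is infeasible.
\begin{enumerate}
\item \emph{An overlapping planting theorem} (Section~\ref{sec:planting}). Suppose that on some set of columns the checks cut out $M$ disjoint sets of size at least $2\ell$, and otherwise only sets of size at most $\ell$. Then every polynomial-calculus refutation of $\Ecnt(H)$ has degree greater than $M/6$ (Theorem~\ref{thm:main}). If $\ell=1$, refutations and Nullstellensatz certificates also need $2^{\lfloor M/12\rfloor}$ monomials (Theorem~\ref{thm:size}).
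\item \emph{An exponential separation} (Section~\ref{sec:all}). If $w$ and $d$ are fixed and every column shares a check with another column, the counting encoding needs degree $\Omega(n)$ and size $2^{\Omega(n)}$ (Corollary~\ref{cor:all}). Nothing is assumed about girth, regularity or minimum distance.
\item \emph{Growing degrees} (Sections~\ref{sec:girth} and~\ref{sec:planes}). On $(w,d)$-regular matrices of girth at least six with $d\ge2$ and $w\le2^d$, the degree is $\Omega(n/d)$ with an absolute constant (Theorem~\ref{thm:girth}). The bounds in \cite[Cors.~21 and~38]{akb} have order $n/(wd)$ and need further hypotheses. On projective planes the degree is $\Omega(\sqrt n)$ (Corollary~\ref{cor:plane}), which answers the question about these codes in \cite[Sec.~XI, Problem~5]{akb}.
\item \emph{A covering upper bound} (Section~\ref{sec:upper}). Theorem~\ref{thm:upper} bounds the degree in terms of the number of checks in a uniform cover of the columns. On infeasible instances with fixed $t$, it shows that the bounds in item~3 are tight up to a logarithmic factor for projective planes and for regular matrices of fixed column weight $w\ge2$.
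\item \emph{The degree of array codes} (Section~\ref{sec:array}). For the array matrices $H(w,L,Z)$ with $w\ge2$ and $Z\ge L\ge4^{w+1}$, every infeasible instance has Nullstellensatz degree $(\log_2L+O(w))Z$ (Theorem~\ref{thm:array}). The degree can thus exceed the best bound obtainable from \cite[Th.~14]{akb} by an unbounded factor. The same lower bound holds for the local encoding once its support obstructions are deleted (Corollary~\ref{cor:cutters}), which answers \cite[Sec.~XI, Problem~2]{akb} in the negative.
\end{enumerate}

\subsection{Positioning and Scope}
The encodings, the idea of planting, and the substitution of constants for the selectors are taken from~\cite{akb}. We depart from that paper by keeping the two counts as two separate equations. The new ingredient is a cost function on Fourier characters under which the leading parts of these equations involve disjoint sets of columns. Checks that cross several planted sets then contribute only terms of lower cost.

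The remaining tools are standard. Impagliazzo, Pudl\'ak and Sgall~\cite{ips99} used the injectivity of a leading form to treat one knapsack equation. The principle that degrees cannot fall while the leading forms have only trivial relations is familiar from Gr\"obner-basis theory~\cite{bfs04}. The Fourier basis was used for polynomial calculus in~\cite{bgip01}, and our size bound is a random-restriction argument in the manner of~\cite{bp96}.

All results are over $\Q$. Our constants are not optimized. On cycle codes and on the small examples of~\cite{akb}, the Nullstellensatz bounds of that paper remain numerically better than those of Theorem~\ref{thm:main}.

\subsection{Related Work}
The Nullstellensatz system and the polynomial calculus were introduced in~\cite{beame96} and~\cite{cei96}. Forbes, Shpilka, Tzameret and Wigderson~\cite{fstw} showed that the reciprocal of an unsatisfiable knapsack form with unit coefficients has full degree; Lemma~\ref{lem:recip} is a weighted form of this fact. Global cardinality constraints were studied for sum-of-squares proofs of random constraint satisfaction problems in~\cite{kos}. Array LDPC codes are due to Fan~\cite{fan00}, and finite-geometry LDPC codes to Kou, Lin and Fossorier~\cite{kou01}. The signed column configurations of Section~\ref{sec:array} are the classical switching components of discrete tomography~\cite{ht01,ag18}.

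\section{Problem Formulation and Encodings}\label{sec:prelim}

\subsection{The Counting and Local Encodings}
We follow the notation of~\cite{akb}. Check $j\in[m]$ has support $N(j)=\{i:H_{ji}=1\}$ and degree $d_j=|N(j)|$. Its \emph{trace} on a set $X$ of columns is $N(j)\cap X$. A column is \emph{isolated} if it shares no check with another column. The matrix is \emph{$(w,d)$-regular} if all columns have weight $w$ and all checks have degree $d$. It has \emph{girth at least six} if two distinct checks share at most one column.

Let $K_j=\lceil\log_2(\lfloor d_j/2\rfloor+1)\rceil$, which equals $\lfloor\log_2d_j\rfloor$ for $d_j\ge1$, and let $K=\max_jK_j$. Each Boolean variable $v$ comes with its axiom $\Bool v=v^2-v$. Both encodings have Boolean variables $x_i$, $u_j$ and $q_{j,k}$ ($0\le k<K_j$) and the generators
\[
L_j=s_j-u_j-2Q_j,\qquad s_j=\sum_{i\in N(j)}x_i,\qquad Q_j=\sum_{k<K_j}2^kq_{j,k}.
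\]
At a Boolean point, $L_j=0$ says that $u_j,q_{j,0},q_{j,1},\dots$ are the binary digits of $s_j$.

The counting encoding $\Ecnt(H)$ has in addition Boolean selectors $y_0,\dots,y_t$ and $z_0,\dots,z_b$, two non-Boolean variables $W$ and $U$, and the generators
\begin{equation}
\begin{aligned}
&W-\textstyle\sum_ix_i,\quad \sum_cy_c-1,\quad W-\sum_cc\,y_c,\quad y_0,\\
&U-\textstyle\sum_ju_j,\quad \sum_\beta z_\beta-1,\quad U-\sum_\beta\beta\,z_\beta.
\end{aligned}\label{eq:cnt}
\end{equation}
Write $x_T=\prod_{i\in T}x_i$. In place of \eqref{eq:cnt}, the local encoding $\Eloc(H)$ has the polynomial $\Pi_t=\sum_{|T|\le t}(-1)^{|T|}x_T$, the \emph{support obstructions} $x_T$ with $|T|=t+1$, and the \emph{syndrome obstructions} $\prod_{j\in J}u_j$ with $|J|=b+1$. Each encoding has a common zero exactly when \eqref{eq:problem} is feasible \cite[Prop.~1]{akb}.

\subsection{Certificates, Refutations and Their Measures}
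For a system $E$, let $I_D=I_D(E)$ be the space of sums $\sum_{g\in E}a_gg$ in which every product has degree at most $D$. The Nullstellensatz degree $\degns(E)$ is the least $D$ with $1\in I_D$. The \emph{size} of a certificate $1=\sum_ga_gg$ is the number of distinct monomials in its multipliers $a_g$.

A \emph{polynomial-calculus refutation}, or simply a refutation, is a sequence of polynomials, called lines, that ends in $1$. Each line is a generator, a rational linear combination of two earlier lines, or the product of an earlier line and a variable. The degree of a refutation is the largest degree of a line, and its size is the number of distinct monomials in its lines. We write $\degpc(E)$ for the least degree of a refutation. Both degrees are infinite if $E$ has a common zero. Building a certificate monomial by monomial shows that
\[
\degpc(E)\le\degns(E).
\]

For comparison we use two bounds from \cite[Th.~7 and Prop.~5]{akb}. If \eqref{eq:problem} is infeasible, then
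\begin{equation}
\degns(\Eloc(H))\le t+b+K+1,\qquad
\degns(\Ecnt(H))\le n+m+\textstyle\sum_jK_j+t+b+3,\label{eq:known}
\end{equation}
and the local certificate has size $O(n^t)$ when $t$, $b$ and the maximum check degree are fixed.

\subsection{Two Standard Lemmas}
\begin{lemma}[Interpolation]\label{lem:interp}
Let $f$ and $g$ be polynomials in $N$ Boolean variables with $\deg g\le1$ and $\deg f\le N+1$. If $f$ vanishes at every Boolean zero of $g$, then $f=hg+\sum_vh_v\Bool v$ with $\deg h\le N$ and $\deg(h_v\Bool v)\le N+1$.
\end{lemma}
\begin{IEEEproof}
Let $h$ be the multilinear polynomial that equals $f/g$ at the Boolean points with $g\ne0$ and is $0$ at the others. Then $f-hg$ has degree at most $N+1$ and vanishes on the cube. Division by the $\Bool v$ does not raise the degree, and it leaves a multilinear remainder that vanishes on the cube and is therefore zero.
\end{IEEEproof}

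For a finite set $V$, let $\cS(V)$ be the $\Q$-vector space with basis $\langle J\rangle$, $J\subseteq V$. Let $\cS_r(V)$ be the span of the $\langle J\rangle$ with $|J|=r$, so that $\cS_{-1}(V)=0$. A \emph{raising operator} is a linear map of the form
\[
\opR\langle J\rangle=\sum_{v\in V\setminus J}\sigma_v\langle J\cup\{v\}\rangle,\qquad \sigma_v\in\Q\setminus\{0\}.
\]

\begin{lemma}[Injectivity \cite{gottlieb66,proctor82}]\label{lem:inj}
A raising operator is injective on $\cS_r(V)$ whenever $r<|V|/2$.
\end{lemma}
\begin{IEEEproof}
After rescaling $\langle J\rangle$ by $\prod_{v\in J}\sigma_v$, we may assume that all $\sigma_v$ equal $1$. Declare the basis orthonormal. Then $\opR^{\top}\opR-\opR\opR^{\top}$ acts on $\cS_r(V)$ as the scalar $|V|-2r$, so $\|\opR f\|^2\ge(|V|-2r)\|f\|^2$.
\end{IEEEproof}

\section{An Overlapping Planting Theorem}\label{sec:planting}
Let $\ell\ge1$ be an integer. Pairwise disjoint sets $P_1,\dots,P_M\subseteq[n]$ with union $X$ form an \emph{$\ell$-planting} if
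\begin{enumerate}
\item[(O1)] each $P_v$ has at least $2\ell$ elements and is the trace of some check on $X$;
\item[(O2)] every trace on $X$ other than $P_1,\dots,P_M$ has at most $\ell$ elements.
\end{enumerate}
A check may thus meet up to $\ell$ planted sets, and neither condition involves $t$ or $b$. We first restrict the encoding to a part of $X$. We then show that the leading parts of the two counting equations have only trivial relations, and deduce the lower bounds.

\subsection{The Substitution and the Cost Function}\label{sec:setup}
Fix an $\ell$-planting and an integer $D\ge1$ with $6D\le M$, and choose any $6D$ of the planted sets. From $3D$ of them take subsets $A_1,\dots,A_{3D}$ of size $2\ell$. From each of the other $3D$ take $\ell$ columns, and let $A_0$ be the set of these $3D\ell$ columns. Put $A=A_0\cup\dots\cup A_{3D}$. By (O1) and (O2), each of $A_1,\dots,A_{3D}$ is a trace on $A$, and every other trace on $A$ has at most $\ell$ elements.

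Let $\mathcal F$ be the ring of functions $\{0,1\}^A\to\Q$. The characters $\chi_T=\prod_{i\in T}(1-2x_i)$, $T\subseteq A$, form a basis of $\mathcal F$, and $\chi_T\chi_{T'}=\chi_{T\sd T'}$. Define a homomorphism $\tau$ from the polynomial ring of $\Ecnt(H)$ to $\mathcal F$ as follows:
\begin{itemize}
\item $x_i$ maps to the $i$th coordinate if $i\in A$, and to $0$ otherwise;
\item $u_j,q_{j,0},q_{j,1},\dots$ map to the binary digits of the function $\sum_{i\in N(j)\cap A}x_i$;
\item $y_1$, $W$ and $z_0$ map to $1$, while $U$ and the other selectors map to $0$.
\end{itemize}
All generators map to zero except two, whose doubled images are
\begin{equation}
\begin{aligned}
F&=2\tau\Big(W-\sum_ix_i\Big)=\sum_{i\in A}\chi_{\{i\}}+2-|A|,\\
G&=2\tau\Big(U-\sum_ju_j\Big)=\sum_{j}\chi_{N(j)\cap A}-m.
\end{aligned}\label{eq:FG}
\end{equation}

Set
\[
\alpha=1+\frac1{4\ell},\qquad \lambda=\ell+\frac12,\qquad \Delta=\frac{3\ell}2,
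\]
so that
\begin{equation}
1<\alpha\le\alpha\ell<\lambda\le\Delta.\label{eq:order}
\end{equation}
For integers $0\le a\le2\ell$ let $\theta(a)=\min\{a,\ \lambda+2\ell-a\}$. The \emph{cost} of a set $T\subseteq A$ is
\[
\omega(T)=\alpha\,|T\cap A_0|+\sum_{v=1}^{3D}\theta(|T\cap A_v|).
\]
The cost $\omega(f)$ of $f\in\mathcal F$ is the largest $\omega(T)$ for which $\chi_T$ occurs in $f$, with $\omega(0)=-\infty$. We write $[f]_e$ for the sum of the terms of $f$ of cost exactly $e$, and call $f$ \emph{homogeneous} of cost $e$ if $f=[f]_e$.

For $1\le v\le3D$ and $a=|T\cap A_v|$, call the index $v$ \emph{light} for $T$ if $a<\ell/2$, \emph{heavy} if $a>3\ell/2$, and \emph{middle} otherwise. Since $2a$ is an integer, $\theta(a)=a$ in the light and middle cases, and $\theta(a)=\lambda+2\ell-a\le\Delta$ in the heavy case. Replacing $T$ by $T\sd A_v$ exchanges light and heavy at $v$ and preserves middle. Hence
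\begin{equation}
\omega(T\sd A_v)-\omega(T)=
\begin{cases}
\lambda,&v\text{ light},\\
2\ell-2a\le\ell<\lambda,&v\text{ middle},\\
-\lambda,&v\text{ heavy}.
\end{cases}\label{eq:jump}
\end{equation}

\begin{lemma}[Costs]\label{lem:cost}
\begin{enumerate}
\item[(a)] $\omega(fg)\le\omega(f)+\omega(g)$ for all $f,g\in\mathcal F$.
\item[(b)] A function that depends only on one coordinate, or only on the coordinates in one trace on $A$, has cost at most $\Delta$. Consequently $\omega(\tau(p))\le\Delta\deg p$ for every polynomial $p$.
\item[(c)] $\omega(F)=\alpha$ and $\omega(G)=\lambda$. Moreover $[F]_\alpha=\sum_{i\in A_0}\chi_{\{i\}}$ and $[G]_\lambda=\sum_{v=1}^{3D}\sigma_v\chi_{A_v}$, where $\sigma_v\ge1$ is the number of checks with trace $A_v$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Charge $\alpha$ for a singleton in $A_0$, $1$ for any other singleton, and $\lambda$ for each of $A_1,\dots,A_{3D}$. Then $\omega(T)$ is the least total charge of a representation of $T$ as a symmetric difference of such sets. So $\omega(T\sd T')\le\omega(T)+\omega(T')$.

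(b) Only characters of subsets of the coordinates concerned occur in such a function. A subset of $A_v$, $v\ge1$, has cost at most $\max_a\theta(a)\le\Delta$. A set with at most $\ell$ elements has cost at most $\alpha\ell<\Delta$. The image of every variable is a function of this kind, so the last claim follows from (a).

(c) Singletons outside $A_0$ have cost $1<\alpha$. Each $A_v$ with $v\ge1$ has cost $\lambda$, and every other trace has cost at most $\alpha\ell<\lambda$.
\end{IEEEproof}

\subsection{Relations Between the Leading Parts}
Define linear maps $\opX,\opY:\mathcal F\to\mathcal F$ by
\[
\opX\chi_T=\sum_{i\in A_0\setminus T}\chi_{T\cup\{i\}},\qquad
\opY\chi_T=\sum_{v\text{ light for }T}\sigma_v\,\chi_{T\sd A_v}.
\]
By Lemma~\ref{lem:cost}(a), (c) and \eqref{eq:jump},
\begin{equation}
\begin{aligned}
[fF]_e&=\opX[f]_{e-\alpha}&&\text{if }\omega(f)\le e-\alpha,\\
[gG]_e&=\opY[g]_{e-\lambda}&&\text{if }\omega(g)\le e-\lambda.
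\end{aligned}\label{eq:lead}
\end{equation}

\begin{lemma}[Only trivial relations]\label{lem:koszul}
Let $e\le D\Delta$, and let $f$ and $g$ be homogeneous of costs $e-\alpha$ and $e-\lambda$, with $\opX f+\opY g=0$. Then $f=\opY h$ and $g=-\opX h$ for some $h$ that is homogeneous of cost $e-\alpha-\lambda$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1 (a tensor decomposition).} Call $T_0\subseteq A$ a \emph{base} if it avoids $A_0$ and has no heavy index, and let $V=V(T_0)$ be its set of light indices. Every $T\subseteq A$ has a unique representation
\[
T=(T_0\cup S)\sd\bigcup_{v\in J}A_v,\qquad T_0\text{ a base},\quad S\subseteq A_0,\quad J\subseteq V(T_0):
\]
here $S=T\cap A_0$, and $J$ is the set of heavy indices of $T$. The light indices of $T$ are those in $V\setminus J$, and by \eqref{eq:jump}
\begin{equation}
\omega(T)=\omega(T_0)+\alpha|S|+\lambda|J|.\label{eq:split}
\end{equation}
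Sending $\chi_T$ to $\langle S\rangle\otimes\langle J\rangle$ identifies $\mathcal F$ with $\bigoplus_{T_0}\cS(A_0)\otimes\cS(V(T_0))$. On each summand, $\opX=\opR\otimes1$ and $\opY=1\otimes\opR'$ for raising operators $\opR$ and $\opR'$.

\emph{Step 2 (sets of small cost).} Each middle index contributes at least $\ell/2$ to the cost, so $\omega(T_0)\ge(3D-|V|)\ell/2$. Since $D\Delta=3D\ell/2=|A_0|/2$, $\alpha>1$ and $\lambda>\ell$, formula \eqref{eq:split} gives
\begin{equation}
\omega(T)<D\Delta\quad\Longrightarrow\quad |S|<|A_0|/2\ \text{ and }\ |J|<|V|/2.\label{eq:range}
\end{equation}

\emph{Step 3 (one component at a time).} Fix a base $T_0$, and let the subscripts $a,r$ denote the component in $\cS_a(A_0)\otimes\cS_r(V)$. For all $a,r\ge0$ the hypothesis says that
\begin{equation}
(\opR\otimes1)f_{a-1,r}=-(1\otimes\opR')g_{a,r-1}.\label{eq:comp}
\end{equation}
If $f_{a-1,r}$ and $g_{a,r-1}$ both vanish, put $h_{a-1,r-1}=0$. Otherwise one of them contains a character of cost below $D\Delta$, and \eqref{eq:range} gives $a-1<|A_0|/2$ and $r-1<|V|/2$. By Lemma~\ref{lem:inj}, $\opR$ is injective on $\cS_{a-1}(A_0)$ and $\opR'$ is injective on $\cS_{r-1}(V)$. Restrict the two operators to these spaces. The common value in \eqref{eq:comp} lies in
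\[
\big(\im\opR\otimes\cS_r(V)\big)\cap\big(\cS_a(A_0)\otimes\im\opR'\big)=\im\opR\otimes\im\opR',
\]
so it equals $(\opR\otimes\opR')h_{a-1,r-1}$ for some $h_{a-1,r-1}\in\cS_{a-1}(A_0)\otimes\cS_{r-1}(V)$. Injectivity gives
\[
f_{a-1,r}=(1\otimes\opR')h_{a-1,r-1},\qquad g_{a,r-1}=-(\opR\otimes1)h_{a-1,r-1}.
\]
By \eqref{eq:split}, $h_{a-1,r-1}$ is homogeneous of cost $e-\alpha-\lambda$. The sum of these elements over all $T_0$, $a$ and $r$ is the required $h$.
\end{IEEEproof}

For real $e$ consider the vector space
\[
\cJ_e=\{fF+gG:\ \omega(f)\le e-\alpha,\ \omega(g)\le e-\lambda\}.
\]

\begin{lemma}[Costs do not fall]\label{lem:nofall}
If $\varphi\in\cJ_{D\Delta}$ is nonzero, then $\varphi\in\cJ_{\omega(\varphi)}$. In particular $1\notin\cJ_{D\Delta}$.
\end{lemma}
\begin{IEEEproof}
Write $\varphi=fF+gG$ with $e=\max\{\omega(f)+\alpha,\ \omega(g)+\lambda\}$ as small as possible. The minimum exists because costs take finitely many values, and $e\le D\Delta$. Suppose that $\omega(\varphi)<e$. Then $\opX[f]_{e-\alpha}+\opY[g]_{e-\lambda}=0$ by \eqref{eq:lead}. Take $h$ from Lemma~\ref{lem:koszul} and write
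\[
\varphi=(f-hG)F+(g+hF)G.
\]
By \eqref{eq:lead}, $[hG]_{e-\alpha}=\opY h=[f]_{e-\alpha}$ and $[hF]_{e-\lambda}=\opX h=-[g]_{e-\lambda}$. So $\omega(f-hG)<e-\alpha$ and $\omega(g+hF)<e-\lambda$, contrary to the choice of $e$. This proves the first claim. The second follows because $\omega(1)=0$ and $\cJ_0=\{0\}$.
\end{IEEEproof}

\begin{proposition}[Every proof has a costly step]\label{prop:costly}
Every refutation of $\Ecnt(H)$ multiplies some line $p$ with $\omega(\tau(p))>(D-1)\Delta$ by a variable. Every Nullstellensatz certificate has a multiplier $p$ with $\omega(\tau(p))>(D-1)\Delta$.
\end{proposition}
\begin{IEEEproof}
Suppose that a refutation has no such step. We show by induction that $\tau$ maps every line into $\cJ_{D\Delta}$. This holds for generators by \eqref{eq:FG} and \eqref{eq:order}, and it is preserved by linear combinations. Suppose that a line $p$ is multiplied by a variable $v$. Then $\tau(p)\in\cJ_{D\Delta}$ has cost at most $(D-1)\Delta$, so $\tau(p)\in\cJ_{(D-1)\Delta}$ by Lemma~\ref{lem:nofall}. Since $\omega(\tau(v))\le\Delta$, we get $\tau(vp)\in\cJ_{D\Delta}$. The last line now gives $1\in\cJ_{D\Delta}$, which contradicts Lemma~\ref{lem:nofall}.

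Likewise, a certificate without such a multiplier maps to $1=fF+gG$ with $\omega(f),\omega(g)\le(D-1)\Delta$. This again puts $1$ in $\cJ_{D\Delta}$.
\end{IEEEproof}

\subsection{Degree and Size}
\begin{theorem}[Overlapping planting]\label{thm:main}
Let $H$ have an $\ell$-planting with $M$ sets, for some $\ell\ge1$. Then for all $1\le t\le n$ and $b\ge0$,
\[
\degns\big(\Ecnt(H)\big)\ge\degpc\big(\Ecnt(H)\big)\ge\lfloor M/6\rfloor+1 .
\]
\end{theorem}
\begin{IEEEproof}
Let $D=\lfloor M/6\rfloor$. If $D=0$, the claim holds because no generator is constant. Otherwise the line $p$ of Proposition~\ref{prop:costly} has degree at least $D$ by Lemma~\ref{lem:cost}(b), and its product with a variable has degree at least $D+1$.
\end{IEEEproof}

\begin{theorem}[Size]\label{thm:size}
Let $H$ have a $1$-planting with $M$ sets. Then for all $1\le t\le n$ and $b\ge0$, every refutation of $\Ecnt(H)$ and every Nullstellensatz certificate for it has size at least $2^{\lfloor M/12\rfloor}$.
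\end{theorem}
\begin{IEEEproof}
We may assume that $D=\lfloor M/12\rfloor\ge1$. Say that $x_i$ is \emph{attached} to $P_v$ if $i\in P_v$, and that $u_j$ and the $q_{j,k}$ are attached to $P_v$ if $N(j)$ meets $P_v$. By (O2) with $\ell=1$, no variable is attached to two sets. Call a monomial \emph{wide} if its variables are attached to at least $D$ different sets.

Choose the $6D$ sets of Section~\ref{sec:setup} uniformly at random. The map $\tau$ sends every variable attached to an unchosen set to $0$. Any $D$ given sets are all chosen with probability at most $(6D/M)^D\le2^{-D}$. So if the proof has size less than $2^D$, some choice sends all its wide monomials to $0$.

Unattached variables map to constants. The image of a monomial that is not wide is therefore a constant times a product of at most $D-1$ functions, each depending only on the coordinates in one set $P_v\cap A$. These sets are traces on $A$ by (O1), so the image has cost at most $(D-1)\Delta$ by Lemma~\ref{lem:cost}. Hence the images of all lines, or of all multipliers, have cost at most $(D-1)\Delta$. This contradicts Proposition~\ref{prop:costly}.
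\end{IEEEproof}

\section{Separations for General, Regular and Finite-Geometry Codes}\label{sec:sep}

\subsection{Arbitrary Sparse Matrices}\label{sec:all}
\begin{corollary}[Arbitrary matrices]\label{cor:all}
Let $H$ have column weights at most $w$ and check degrees at most $d$, where $w,d\ge1$. Let $\nu=\sum_{j:\,d_j\ge2}d_j$. For all $1\le t\le n$ and $b\ge0$,
\[
\degpc\big(\Ecnt(H)\big)>\frac{\nu}{24w^2d},
\]
and every refutation or Nullstellensatz certificate has size at least $2^{\lfloor\nu/(48w^2d)\rfloor}$. If $H$ has no isolated column, then $\nu\ge n$. If $H$ is $(w,d)$-regular with $d\ge2$, then $\nu=wn$.
\end{corollary}
\begin{IEEEproof}
Take a maximal family $P_1,\dots,P_M$ of pairs of columns such that each pair lies in a common check and no check meets two pairs. This is a $1$-planting. Let $\Gamma$ be the union of the supports of the checks that meet a pair, so $|\Gamma|\le2wdM$. No check has two columns outside $\Gamma$, since they would extend the family. A check of degree $d_j\ge2$ therefore has at least $d_j/2$ columns in $\Gamma$, and counting incidences gives
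\[
\nu/2\le w|\Gamma|\le2w^2dM .
\]
Now apply Theorems~\ref{thm:main} and~\ref{thm:size}. The last two statements follow from the definition of $\nu$.
\end{IEEEproof}

Fix $w$, $d$, $t$ and $b$, and consider any infeasible instances without zero rows or isolated columns. By Corollary~\ref{cor:all} and \eqref{eq:known}, the counting encoding has degree $\Theta(n)$ and needs size $2^{\Omega(n)}$ in both proof systems. The local encoding has a certificate of degree $O(1)$ and size $O(n^t)$.

\begin{remark}[The hypotheses]\label{rem:hyp}
Let $(t,b)=(1,0)$, so that $\sum_ix_i-1$ and $\sum_ju_j$ lie in $I_1$. If $H$ is the identity matrix, then $\sum_jL_j=\sum_ix_i-\sum_ju_j$ and the counting degree is $1$. So some condition on isolated columns is needed.

Some condition on the column weight is needed as well. Let $n\ge2$, and let the rows of $H$ be all vectors of weight two. For the check $j$ with support $\{i,k\}$, Lemma~\ref{lem:interp} gives $u_j-(x_i-x_k)^2\in I_5$. Moreover
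\[
\sum_{i<k}(x_i-x_k)^2=n\sum_ix_i^2-\Big(\sum_ix_i\Big)^2\equiv n-1\pmod{I_2}.
\]
Hence $n-1\in I_5$, and the counting degree is at most $5$.
\end{remark}

\subsection{Girth at Least Six}\label{sec:girth}
For regular matrices, pairs give a bound of order $n/(wd)$. Planting most of each chosen check does better, because the other checks may then cross many planted sets.

\begin{theorem}[Girth six]\label{thm:girth}
Let $H$ have girth at least six, column weights at most $w$ and check degrees at most $d$, where $w,d\ge1$. Let $1\le t\le n$ and $b\ge0$.
\begin{enumerate}
\item[(a)] If $\ell\ge1$ is an integer and $m_\ell$ checks have degree at least $3\ell-1$, then
\[
\degpc\big(\Ecnt(H)\big)>\frac{\ell\,m_\ell}{33\,wd\,(2wd)^{1/\ell}} .
\]
\item[(b)] If $H$ is $(w,d)$-regular with $d\ge2$, then
\[
\degpc\big(\Ecnt(H)\big)>\frac{n}{1056\,d\,w^{4/d}} .
\]
This is $\Omega(n/d)$, with an absolute constant, if $w\le2^d$, and in particular if $m\le n$.
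\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) We may assume that $m_\ell\ge1$, so $\ell\le d$. Call two distinct checks \emph{adjacent} if they share a column. A check is adjacent to at most $d(w-1)$ others. Mark each of the $m_\ell$ checks independently with probability
\[
\pi=\frac{\ell}{\mathrm e\,wd\,(2wd)^{1/\ell}}\le1 .
\]
Call a marked check $j$ \emph{good} if every check equal or adjacent to $j$ is adjacent to at most $\ell-1$ marked checks other than $j$. Given that $j$ is marked, it fails to be good with probability at most
\[
wd\binom{wd}{\ell}\pi^\ell\le wd\Big(\frac{\mathrm e\,wd\,\pi}{\ell}\Big)^{\ell}=\frac12 .
\]
So some outcome has $M\ge m_\ell\pi/2$ good checks.

For a good check $j$, let $P_j$ be the set of its columns that lie in no other marked check, and let $X$ be the union of these sets. They are pairwise disjoint, and $N(j)\cap X=P_j$. At most $\ell-1$ marked checks are adjacent to $j$, and each shares one column with it. Hence $|P_j|\ge3\ell-1-(\ell-1)=2\ell$, which is (O1).

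Now let $j'$ be a check that is not good and meets some $P_j$. It is adjacent to the good check $j$, and hence to at most $\ell-1$ further marked checks. It shares one column with each of these checks, so $|N(j')\cap X|\le\ell$. This is (O2). Theorem~\ref{thm:main} gives $\degpc>m_\ell\pi/12$, and $12\,\mathrm e<33$.

(b) Take $\ell=\lfloor(d+1)/3\rfloor\ge1$. Then $3\ell-1\le d\le4\ell$ and $m_\ell=m=wn/d$. Also $(2d)^{1/\ell}\le(8\ell)^{1/\ell}\le8$ and $w^{1/\ell}\le w^{4/d}$. Substituting in (a) gives the bound. Finally, $w\le2^d$ implies $w^{4/d}\le16$, and $m\le n$ implies $w\le d$.
\end{IEEEproof}

\subsection{Projective Planes}\label{sec:planes}
In a projective plane any two columns share a check, so plantings in the sense of~\cite{akb} consist of one set. A pencil of lines, however, gives a large overlapping planting.

\begin{corollary}[Projective planes]\label{cor:plane}
Let the checks and columns of $H$ be the lines and points of any projective plane of order $q$, so that $n=q^2+q+1$. For all $1\le t\le n$ and $b\ge0$,
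\[
\degpc\big(\Ecnt(H)\big)\ge\lfloor q/12\rfloor+1 .
\]
\end{corollary}
\begin{IEEEproof}
Put $M=\ell=\lfloor q/2\rfloor$. Take $M$ lines through a point $o$, and delete $o$ from each to obtain $P_1,\dots,P_M$. These sets are disjoint, have $q\ge2\ell$ points each, and are the traces of the chosen lines on their union. The other lines through $o$ have empty trace. A line that misses $o$ meets each $P_v$ once, so its trace has $\ell$ points. Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{A Covering Upper Bound}\label{sec:upper}
The counting bound in \eqref{eq:known} is never smaller than $n$. When checks are large, one can do better by reading the support size from the binary digits of a few check sums.

\begin{theorem}[Covering bound]\label{thm:upper}
Let $H$ have check degrees at most $d$. Let $O\subseteq[n]$, and let $\cC$ be a set of checks such that every column outside $O$ lies in exactly $r\ge1$ of them. If \eqref{eq:problem} is infeasible, then
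\[
\degns\big(\Ecnt(H)\big)\le|O|+(|\cC|+1)(K+1)+(r+1)t+b+d+3 .
\]
\end{theorem}
\begin{IEEEproof}
As in \cite[Lemma~4]{akb}, replace the four generators containing $W$ or $U$ by the differences $\sum_cc\,y_c-\sum_ix_i$ and $\sum_\beta\beta z_\beta-\sum_ju_j$. The resulting system $E'$ consists of Boolean axioms and linear generators and has no common zero. A certificate for $E'$ gives one of the same degree for $\Ecnt(H)$. Put
\[
D_1=rt+d+1,\qquad D_2=D_1+K+1 .
\]

\emph{Step 1 (branching).} Consider the selectors, the $x_i$ with $i\in O$, and the $u_j$ and $q_{j,k}$ with $j\in\cC$. Their number is $N\le|O|+|\cC|(K+1)+t+b+2$. For a Boolean assignment $\varepsilon$ to them, let $\delta_\varepsilon$ be its indicator, a product of $N$ factors $v$ or $1-v$. Since $\sum_\varepsilon\delta_\varepsilon=1$, and $N+D_2$ is at most the stated bound, it suffices to prove that $\delta_\varepsilon\in I_{N+D_2}(E')$.

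For each of these variables, $\delta_\varepsilon(v-\varepsilon_v)$ is a multiple of $\Bool v$ of degree $N+1$. Hence $\delta_\varepsilon\,g|_\varepsilon\in I_{N+1}(E')$ for every linear generator $g$, where $g|_\varepsilon$ is its restriction. If some $g|_\varepsilon$ is a nonzero constant, we are done. Otherwise let $E_\varepsilon$ consist of the nonzero $g|_\varepsilon$, all of degree one, and the remaining Boolean axioms. This system has no common zero, and it is enough to show that $1\in I_{D_2}(E_\varepsilon)$. From now on $I_D$ refers to $E_\varepsilon$.

\emph{Step 2 (the check sums in $\cC$).} Exactly one selector $y_c$ equals $1$ under $\varepsilon$, so the support generator restricts to $c'-\sum_{i\notin O}x_i$ with $c'\le t$. For $j\in\cC$, the generator $L_j$ restricts to $\sum_{i\in N(j)\setminus O}x_i-c_j$ for an integer $c_j$. If one of these has no Boolean zero, then $1\in I_{d+1}$ by Lemma~\ref{lem:interp}. If $\sum_{j\in\cC}c_j\ne rc'$, then $1\in I_1$ by the covering hypothesis. We may therefore assume that
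\[
0\le c_j\le|N(j)\setminus O|,\qquad \sum_{j\in\cC}c_j\le rt .
\]
Let $\phi_j$ be the sum of the $x_T$ over all $T\subseteq N(j)\setminus O$ with $|T|=c_j$. Lemma~\ref{lem:interp} gives $1-\phi_j\in I_{d+1}$, and telescoping gives $1-\prod_{j\in\cC}\phi_j\in I_{D_1}$. It remains to show that each term $\mu=\prod_{j\in\cC}x_{T_j}$ of this product lies in $I_{D_2}$. Note that $\deg\mu\le rt$.

\emph{Step 3 (fixing all variables).} For $i\notin O$ choose a check $j\in\cC$ that contains $i$, and let $x_i^*$ be $1$ if $i\in T_j$ and $0$ otherwise. For $i\in O$ let $x_i^*$ be given by $\varepsilon$. For $i\notin O$ and the chosen $j$, the polynomial $x_{T_j}(x_i-x_i^*)$ vanishes at the Boolean zeros of $L_j|_\varepsilon$. So $\mu(x_i-x_i^*)\in I_{D_1}$ by Lemma~\ref{lem:interp}.

For $j\notin\cC$ put
\[
g_j=u_j+2Q_j-s_j(x^*)=-L_j|_\varepsilon+\sum_{i\in N(j)\setminus O}(x_i-x_i^*).
\]
Then $\mu g_j\in I_{D_1}$. The polynomial $g_j$ has at most $K+1$ variables and exactly one Boolean zero. Let $v$ be one of its variables and $v^*$ the value of $v$ at that zero. Apply Lemma~\ref{lem:interp} to $v-v^*$ and $g_j$ and multiply by $\mu$; this gives $\mu(v-v^*)\in I_{D_2}$.

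We now have a Boolean point $\mathbf v^*$ with $\mu(v-v^*)\in I_{D_2}$ for every variable $v$ of $E_\varepsilon$. Some linear generator $g$ of $E_\varepsilon$ has $g(\mathbf v^*)\ne0$, and
\[
g(\mathbf v^*)\,\mu=\mu g-\mu\big(g-g(\mathbf v^*)\big)\in I_{D_2}.
\]
Hence $\mu\in I_{D_2}$.
\end{IEEEproof}

\begin{corollary}[Tightness up to a logarithm]\label{cor:tight}
Suppose that \eqref{eq:problem} is infeasible.
\begin{enumerate}
\item[(a)] Fix $w\ge2$ and $t$. For $(w,d)$-regular matrices of girth at least six, both degrees of $\Ecnt(H)$ are $\Omega(n/d)$ and $O((n/d)\log d)$, uniformly in $d\ge2$.
\item[(b)] For a projective plane of order $q$,
\[
\degns\big(\Ecnt(H)\big)\le(q+2)\big(\lfloor\log_2(q+1)\rfloor+2\big)+2t+b+3 .
\]
The instances with $b=0$ and $t\le q+1$ are infeasible, and both their degrees are $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
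The lower bounds are Theorem~\ref{thm:girth}(b) and Corollary~\ref{cor:plane}.

(a) Apply Theorem~\ref{thm:upper} with $O=\emptyset$, all $m=wn/d$ checks, and $r=w$. Infeasibility forces $b<w$, and the girth condition gives $m\ge1+d(w-1)>d$.

(b) Let $O$ be one point, let $\cC$ be the $q+1$ lines through it, and take $r=1$. If a point lies in the support of a codeword, then each line through it contains a second point of the support. So nonzero codewords have weight at least $q+2$.
\end{IEEEproof}

\section{The Degree of Array Codes}\label{sec:array}
The matrix $H(w,L,Z)$ has columns $(\gamma,\kappa)$ and checks $(\rho,\kappa)$, where $0\le\gamma<L$, $0\le\rho<w$ and $\kappa\in\mathbb Z_Z$. Column $(\gamma,\kappa)$ lies in the checks $(\rho,\kappa+\rho\gamma)$~\cite{fan00,akb}. We call $\gamma$ the column block and $\rho$ the row block. The matrix is $(w,L)$-regular, with $n=LZ$, $m=wZ$ and $K=\lfloor\log_2L\rfloor$.

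Every nonempty set of columns meets at least $w$ of the $wZ$ checks, so \cite[Th.~14]{akb} gives at most $Z+1$ here. We show that the logarithm in Theorem~\ref{thm:upper} is necessary for these codes, by turning almost all binary digits of the check sums into independent variables.

\subsection{Planting the Digits of the Check Sums}
\begin{lemma}[Reciprocals have full degree]\label{lem:recip}
Let $c_0,\dots,c_N$ be positive integers and $T=c_0+\sum_{i=1}^Nc_i\eta_i$. If a polynomial $f$ satisfies $fT=1$ on $\{0,1\}^N$, then $\deg f\ge N$.
\end{lemma}
\begin{IEEEproof}
The sum $\sum_{\eta\in\{0,1\}^N}(-1)^{|\eta|}f(\eta)$ vanishes for every polynomial of degree less than $N$. Since $1/T=\int_0^1\xi^{T-1}\,d\xi$, for our $f$ it equals $\int_0^1\xi^{c_0-1}\prod_{i=1}^N(1-\xi^{c_i})\,d\xi>0$.
\end{IEEEproof}

\begin{lemma}[Digit planting]\label{lem:digits}
Let $w\ge2$, $L\ge4^{w+1}$, $H=H(w,L,Z)$ and $h=K-2w-1$. Take new variables $\eta_{k,\kappa}$ for $1\le k\le h$ and $\kappa\in\mathbb Z_Z$. There is a substitution $\psi$ that sends each $x$, $u$ and $q$ variable to $0$, $1$, some $\eta_{k,\kappa}$ or some $1-\eta_{k,\kappa}$, such that $\psi(L_j)=\psi(u_j)=0$ for all $j$ and
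\begin{equation}
\psi\Big(\sum_ix_i\Big)-1=T:=c_0+\sum_{k,\kappa}2^k\eta_{k,\kappa}\label{eq:T}
\end{equation}
for a positive integer $c_0$. Moreover, $H$ has a codeword of weight $2^w$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1 (reserving column blocks).} Note that $h\ge1$. Put
\[
R=2^{h+1}-2,\qquad a_0=(2^w-2)R,\qquad \cA=\{a_0+1,\dots,a_0+R\}.
\]
For $1\le i\le2^w-2$ we have $i(a_0+R)\le(i+1)a_0<(i+1)(a_0+1)$. So the products $ia$ with $1\le i<2^w$ and $a\in\cA$ are distinct. They exceed $a_0$ and are at most $(2^w-1)^2R<2^K\le L$, so they index column blocks.

\emph{Step 2 (switching components).} For $a\in\cA\cup\{1\}$, $\kappa\in\mathbb Z_Z$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{w-1})\in\{0,1\}^w$, define the column
\[
\col(a,\kappa,\varepsilon)=\Big(a\sum_{\sigma<w}2^\sigma\varepsilon_\sigma,\ \ \kappa-a\sum_{\sigma<w}\sigma2^\sigma\varepsilon_\sigma\Big).
\]
It meets row block $\rho$ in the check
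\begin{equation}
\Big(\rho,\ \kappa+a\sum_{\sigma<w}(\rho-\sigma)2^\sigma\varepsilon_\sigma\Big),\label{eq:meet}
\end{equation}
which does not depend on $\varepsilon_\rho$. In particular, the $2^w$ distinct columns $\col(1,0,\varepsilon)$ meet every check an even number of times, so they form a codeword.

\emph{Step 3 (the support variables).} Partition $\cA$ into classes $\cA_1,\dots,\cA_h$ with $|\cA_k|=2^k$. For $a\in\cA_k$ and $\varepsilon\ne0$, send the variable of $\col(a,\kappa,\varepsilon)$ to
\[
\eta_{k,\kappa}\ \text{ if $\varepsilon$ has odd weight},\qquad 1-\eta_{k,\kappa}\ \text{ if $\varepsilon$ has even weight}.
\]
By Step~1, this assigns each column of the reserved blocks exactly once. Choose $0\le p<2^{h+1}$ so that $s^0=p+R(2^{w-1}-1)$ is divisible by $2^{h+1}$. Since $p-1\le R\le a_0$, the column blocks $0,\dots,p-1$ are not reserved. Send their variables to $1$, and all remaining $x_i$ to $0$.

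\emph{Step 4 (the check sums).} Fix a check $(\rho,\kappa)$ and $a\in\cA_k$. For each $\varepsilon\ne0$, the check contains exactly one column $\col(a,\kappa',\varepsilon)$, and by \eqref{eq:meet} the index $\kappa'$ does not depend on $\varepsilon_\rho$. Pair the vectors that differ only in coordinate $\rho$. There are $2^{w-1}-1$ pairs of nonzero vectors, and each contributes $\eta_{k,\kappa'}+(1-\eta_{k,\kappa'})=1$. The remaining nonzero vector is the $\rho$th unit vector. It has $\kappa'=\kappa$ and contributes $\eta_{k,\kappa}$. Summing over $a$ and adding the $p$ constant blocks, we obtain
\begin{equation}
\psi(s_{(\rho,\kappa)})=s^0+\sum_{k=1}^h2^k\eta_{k,\kappa}.\label{eq:digits}
\end{equation}

\emph{Step 5 (the digits).} For $j=(\rho,\kappa)$, put $\psi(u_j)=0$ and $\psi(q_{j,k-1})=\eta_{k,\kappa}$ for $1\le k\le h$. Send $q_{j,h},\dots,q_{j,K-1}$ to the corresponding binary digits of $s^0/2$. This number is divisible by $2^h$. It is less than $2^K$, because evaluating \eqref{eq:digits} at $\eta=0$ shows that $s^0\le L$. Hence $\psi(L_j)=0$. Finally, the checks of row block $0$ partition the columns, so summing \eqref{eq:digits} over $\kappa$ gives \eqref{eq:T} with $c_0=Zs^0-1>0$.
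\end{IEEEproof}

\subsection{Matching Bounds}
\begin{theorem}[Array codes]\label{thm:array}
Let $w\ge2$, $Z\ge L\ge4^{w+1}$, $H=H(w,L,Z)$ and $K=\lfloor\log_2L\rfloor$. Whenever \eqref{eq:problem} is infeasible,
\[
(K-2w-1)Z+1\le\degns\big(\Ecnt(H)\big)\le(K+3)Z ,
\]
and $\degpc(\Ecnt(H))>(K-2w-1)Z/2$. In particular, if $L\to\infty$ and $w=o(\log L)$, the Nullstellensatz degree is $(1+o(1))Z\log_2L$.
\end{theorem}
\begin{IEEEproof}
Extend $\psi$ by sending $y_1$, $W$ and $z_0$ to $1$, and $U$ and the other selectors to $0$. Then $\psi$ does not raise degrees. It sends $W-\sum_ix_i$ to $-T$, and every other generator to $0$ or to a Boolean axiom. A certificate of degree $D$ therefore yields a polynomial $f$ of degree at most $D-1$ with $fT=1$ on the cube. Lemma~\ref{lem:recip} gives $D\ge hZ+1$.

Similarly, $\psi$ turns a refutation of $\Ecnt(H)$ into a refutation, of no larger degree, of $T$ and the Boolean axioms of the $\eta_{k,\kappa}$. By~\cite{ips99}, a real linear equation in $N$ Boolean variables, all with nonzero coefficients, has no refutation of degree at most $\lceil N/2\rceil$. With $N=hZ$ this gives the bound on $\degpc$.

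For the upper bound, infeasibility forces $b<w$, and also $t<2^w$ by the codeword in Lemma~\ref{lem:digits}. Apply Theorem~\ref{thm:upper} with $O=\emptyset$, $r=1$ and the $Z$ checks of one row block. It gives
\[
\degns\big(\Ecnt(H)\big)\le(K+1)Z+L+K+2^{w+1}+(w+1).
\]
Each of the last three terms is at most $L/4$, because $L\ge4^{w+1}$. Since $L\le Z$, the total is at most $(K+3)Z$.
\end{IEEEproof}

Theorem~\ref{thm:array} is consistent with the optimality statement of \cite[Cor.~42]{akb}, which caps a pullback in terms of the number of its target variables. Lemma~\ref{lem:digits} raises that number from at most $Z$ to $hZ$.

\subsection{The Support Obstructions Are Necessary}
\begin{corollary}\label{cor:cutters}
Let $H$ be as in Theorem~\ref{thm:array}, and let $1\le t\le n$ and $b\ge0$. Each of the following systems has Nullstellensatz degree at least $(K-2w-1)Z+1$:
\begin{enumerate}
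\item[(a)] the mixed encoding, in which the syndrome obstructions replace $U$, the $z_\beta$ and the second line of \eqref{eq:cnt};
\item[(b)] the local encoding without its support obstructions.
\end{enumerate}
For fixed $w$ and $L$ this is linear in $n$, already on the infeasible instance $(t,b)=(1,0)$.
\end{corollary}
\begin{IEEEproof}
Since $\psi(u_j)=0$, every syndrome obstruction maps to $0$. So the proof of Theorem~\ref{thm:array} gives (a). For (b), at a Boolean point of weight $s$ we have
\[
\Pi_t=\sum_{k=0}^t(-1)^k\binom sk=\prod_{c=1}^t\Big(1-\frac sc\Big).
\]
On the cube, $\psi(\Pi_t)$ thus equals $T$ times a polynomial of degree at most $t-1$. In a certificate of degree $D$, the multiplier of $\Pi_t$ has degree at most $D-t$. We again obtain $fT=1$ on the cube with $\deg f\le D-1$, and Lemma~\ref{lem:recip} applies.
\end{IEEEproof}

The codeword planting of \cite[Cor.~33]{akb} also sends every $u_j$ to $0$, so the same observation about $\Pi_t$ can be applied to it.

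\section{Discussion and Open Problems}
The linear lower bounds of~\cite{akb} do not depend on the special configurations used to prove them. For bounded degrees, it is enough that linearly many columns are not isolated. When the check degree grows, the quotient bits begin to help the prover, and Theorems~\ref{thm:upper} and~\ref{thm:array} measure this effect. The following questions remain.
\begin{enumerate}
\item For projective planes at $(t,b)=(1,0)$, our bounds differ by a factor of order $\log n$. Which of them is correct?
\item Can the factor $w^{4/d}$ in Theorem~\ref{thm:girth}(b) be removed for $d\ge3$? Remark~\ref{rem:hyp} shows that some dependence on $w$ is needed for $d=2$.
\item Does Theorem~\ref{thm:size} extend to $\ell>1$? Its proof uses that no check meets two planted sets, so it gives no nontrivial size bound for projective planes.
\end{enumerate}
The exact counting degree of cycle codes, asked for in~\cite{akb}, is not determined here.

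\section{Conclusion}
A cost function on Fourier characters separates the support count from the syndrome count. It yields a planting theorem for the polynomial calculus that needs no arithmetic relation and lets checks cross the planted sets. For bounded-degree matrices without isolated columns and for fixed $t$ and $b$, the two encodings of an infeasible instance are separated exponentially in certificate size. On infeasible instances with fixed $t$, the counting degree is now known up to a logarithmic factor for projective planes and for regular girth-six codes of fixed column weight at least two. For array codes with fixed $w\ge2$ and $Z\ge L\to\infty$, the Nullstellensatz degree is known asymptotically.

\begin{thebibliography}{99}
\bibitem{akb} M.~Aliasgari, H.~Khodaiemehr, and K.~Bagheri, ``Encoding-sensitive Nullstellensatz certificates for syndrome exclusion in LDPC codes: Sharp local bounds and a linear separation,'' arXiv:2610.32171, 2026.
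\bibitem{ips99} R.~Impagliazzo, P.~Pudl\'ak, and J.~Sgall, ``Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm,'' \emph{Comput. Complexity}, vol.~8, pp.~127--144, 1999.
\bibitem{bfs04} M.~Bardet, J.-C.~Faug\`ere, and B.~Salvy, ``On the complexity of Gr\"obner basis computation of semi-regular overdetermined algebraic equations,'' in \emph{Proc. Int. Conf. Polynomial System Solving}, 2004.
\bibitem{bgip01} S.~Buss, D.~Grigoriev, R.~Impagliazzo, and T.~Pitassi, ``Linear gaps between degrees for the polynomial calculus modulo distinct primes,'' \emph{J. Comput. Syst. Sci.}, vol.~62, pp.~267--289, 2001.
\bibitem{bp96} P.~Beame and T.~Pitassi, ``Simplified and improved resolution lower bounds,'' in \emph{Proc. 37th IEEE Symp. Foundations of Computer Science}, 1996.
\bibitem{beame96} P.~Beame, R.~Impagliazzo, J.~Kraj\'{\i}\v{c}ek, T.~Pitassi, and P.~Pudl\'ak, ``Lower bounds on Hilbert's Nullstellensatz and propositional proofs,'' \emph{Proc. London Math. Soc.}, vol.~73, pp.~1--26, 1996.
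\bibitem{cei96} M.~Clegg, J.~Edmonds, and R.~Impagliazzo, ``Using the Groebner basis algorithm to find proofs of unsatisfiability,'' in \emph{Proc. 28th ACM Symp. Theory of Computing}, 1996.
\bibitem{fstw} M.~A.~Forbes, A.~Shpilka, I.~Tzameret, and A.~Wigderson, ``Proof complexity lower bounds from algebraic circuit complexity,'' arXiv:1606.05050, 2016.
\bibitem{kos} P.~Kothari, R.~O'Donnell, and T.~Schramm, ``SOS lower bounds with hard constraints: Think global, act local,'' arXiv:1809.01207, 2018.
\bibitem{fan00} J.~L.~Fan, ``Array codes as low-density parity-check codes,'' in \emph{Proc. 2nd Int. Symp. Turbo Codes}, 2000.
\bibitem{kou01} Y.~Kou, S.~Lin, and M.~P.~C.~Fossorier, ``Low-density parity-check codes based on finite geometries: A rediscovery and new results,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, pp.~2711--2736, 2001.
\bibitem{ht01} L.~Hajdu and R.~Tijdeman, ``Algebraic aspects of discrete tomography,'' \emph{J. Reine Angew. Math.}, vol.~534, pp.~119--128, 2001.
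\bibitem{ag18} A.~Alpers and P.~Gritzmann, ``On the reconstruction of static and dynamic discrete structures,'' arXiv:1809.06141, 2018.
\bibitem{gottlieb66} D.~H.~Gottlieb, ``A certain class of incidence matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, pp.~1233--1237, 1966.
\bibitem{proctor82} R.~A.~Proctor, ``Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, pp.~275--280, 1982.
\end{thebibliography}

\end{document}
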